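# Tight Bounds for Multi-Goal Stochastic Shortest Path and Markov Games under Adversarial Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for autonomous exploration require a fixed Markov transition law. We study goal reaching when an unobserved adversary may disturb every transition, which covers the case where the agent's states are cells of a much larger environment. The agent competes with the best worst-case policy. With $S$ states, $A$ actions, radius $L$ and $K$ episodes, we prove that the minimax regret for one goal is
$$\widetilde\Theta\Big(L\min\big\{S\sqrt{AK},\ (LSA)^{1/3}K^{2/3}\big\}\Big)$$
whenever this quantity is below $LK$. For $G$ goals and large $K$ it is $\widetilde\Theta(LS\sqrt{GAK})$. Disturbances therefore cost a factor of $S$ in samples, and they remove the savings from learning many goals together. For simultaneous-move Markov games with unobserved opponent actions, we obtain $\sqrt K$ regret against the Nash value, improving the known $K^{2/3}$ rate, and we determine the optimal dependence on $S$, $A$ and $K$.

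## 1 Introduction

In autonomous exploration (AX), an agent must find the states that it can reach within $L$ expected steps and learn how to reach them (Lim & Auer, 2012). Cai, Ma & Du (2022) reduced AX to multi-goal stochastic shortest path (SSP). They showed that, for small $\varepsilon$, about $LSA/\varepsilon^2$ steps suffice to learn policies for all goals to accuracy $\varepsilon L$. A single goal already needs that many.

This theory is motivated by large environments, but it requires exact Markov states that are visited many times. Practical explorers instead group observations into cells (Ecoffet et al., 2021). The outcome of an action then depends on the hidden position within the cell, and hence on the past. Weather and other agents have the same effect.

We model all of these effects by an adversary that selects a disturbance at each step. The agent neither observes the disturbances nor knows which ones are possible. We ask how quickly it can match the best performance that could be guaranteed if the model were known.

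**Related Work.** For undisturbed AX, the bounds of Lim & Auer (2012) were improved by Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023). For undisturbed SSP, the optimal leading regret term is $\widetilde O(L\sqrt{SAK})$ (Tarbouriech et al., 2021). In finite-horizon problems, the dependence $\sqrt{SAK}$ survives adversarial *costs* if the transitions stay fixed (Kulkarni et al., 2026; Li & Tsuchiya, 2026).

Our benchmark comes from robust dynamic programming (Iyengar, 2005), and its use for aggregated states goes back to Givan et al. (2000). Two learning results are closest to ours.

- Tian et al. (2021) study finite-horizon Markov games with unobserved opponent actions. Their algorithm V-OL has regret of order $K^{2/3}$ against the Nash value. Liu et al. (2026) improve this rate when the opponent changes little.
- Appel & Kosoy (2025) obtain $\sqrt K$ regret, without computational efficiency, in finite-horizon robust MDPs. This is the turn-based case, in which the adversary sees the agent's action.

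To our knowledge, no polynomial $\sqrt K$ bound was known for simultaneous moves, and no lower bound separated either model from ordinary MDPs.

| Setting | Result | Regret |
|---|---|---|
| Undisturbed SSP | Tarbouriech et al. (2021) | $L\sqrt{SAK}$ |
| Finite horizon, turn-based | Appel & Kosoy (2025) | $S^{3/2}\sqrt{AK}$ |
| Finite horizon, simultaneous | Tian et al. (2021) | $(SA)^{1/3}K^{2/3}$ |
| Disturbed SSP, one goal | **This paper, upper and lower** | $L\min\{S\sqrt{AK},(LSA)^{1/3}K^{2/3}\}$ |
| Disturbed SSP, $G$ goals, large $K$ | **This paper, upper and lower** | $LS\sqrt{GAK}$ |
| Finite horizon, simultaneous | **This paper with V-OL, upper and lower** | $\min\{S\sqrt{AK},(SA)^{1/3}K^{2/3}\}$ |

*Table 1: Leading terms, without logarithms. The finite-horizon rows also omit polynomial factors of the horizon.*

### 1.1 Contributions

1. We determine the minimax regret of disturbed SSP in all of $L,S,A,K$, up to logarithms. It has a $K^{2/3}$ regime followed by a $\sqrt K$ regime.
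2. We show that, for large $K$, learning each goal separately is minimax-optimal.
3. We give an algorithm with $\widetilde O(H^{3/2}S\sqrt{AK})$ regret in simultaneous-move Markov games of horizon $H$. The better of this algorithm and V-OL is optimal in $S,A,K$.
4. We show that incremental discovery in countable state spaces remains possible under disturbances, with polynomially many samples.

These are statistical results. Our $K^{2/3}$ algorithm runs in polynomial time, while the others enumerate policies.

### 1.2 Main Difficulties and Technique Overview

**Evaluating Policies without a Model.** There is no transition law to estimate. We treat the agent as a vehicle and copies of all $A^S$ policies as its passengers. At each state, the agent takes an action that many waiting passengers want, and carries them to the next state. Every passenger experiences a legitimate run of its own policy. Each real step advances a $1/(2SA)$ fraction of all passengers, so half of the policies can be tested for about $SA$ times the cost of testing one.

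**Competing with Mixed Strategies.** A Nash policy may need to randomize, and enumerating mixed policies would lose a factor of $A$. We keep weights on value functions and deterministic policies instead. A transportation problem assigns each value function to states, and its dual solution gives one potential whose increments can be charged to the assigned hypotheses. Randomizing the transported mass makes this potential optimistic on average.

**Repeating a Hard Search.** The usual lower bound hides one good action among about $SA$ candidates. We make the agent repeat this search about $S$ times on the same states. The difficulty is that one stationary policy must remain good under every disturbance.

## 2 Preliminaries

**Notations.** The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors in all parameters, including $1/\delta$. We write $\iota=\ln(12KS^2A^2/\delta)$.

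**Markov Decision Process with Disturbances.** There are $S$ states, $A\ge2$ actions, an initial state $s_0$ and a countable set of disturbances. At step $t$, the agent chooses $a_t$ and the adversary chooses $b_t$. The adversary may randomize and may use the whole history, including $a_t$. The next state is drawn from $P(\cdot\mid s_t,a_t,b_t)$. The agent observes only the states and does not know $P$.

Every step costs one, as in Lim & Auer (2012). We keep the usual assumption of the AX literature.

**Assumption 2.1.** An action RESET leads to $s_0$ from every state under every disturbance.

For example, take a large MDP with a reset action and partition its states into $S$ cells. The process of cells fits our model, with $b_t$ equal to the underlying state.

A *policy* maps states to actions. Let $V_g^\pi(s)$ be the supremum, over adversaries, of the expected time that $\pi$ takes to reach $g$ from $s$. Let $V_g^*=\min_\pi V_g^\pi(s_0)$.

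**Multi-Goal Stochastic Shortest Path.** There are at most $G$ goals $g\ne s_0$, each with $V_g^*\le L$ for a known $L\ge1$. In episode $k$, the adversary announces a goal $g_k$. The agent starts at $s_0$ and acts until it reaches $g_k$. If $K$ episodes take $T$ steps, the regret is
$$R_K=T-\sum_{k=1}^K V_{g_k}^*.$$
We use regret because an adversary can behave well during training and badly afterwards, so no fixed output policy can be certified.

**Autonomous Exploration.** Here the state space is countable. A policy is *restricted on* $\mathcal K$ if it plays RESET outside $\mathcal K$. A state belongs to $\mathcal S_L^\to$ if it occurs in a finite sequence $s_0,s_1,\dots,s_r$ with the following property: for each $i\ge1$, some policy restricted on $\{s_0,\dots,s_{i-1}\}$ has $V_{s_i}^\pi(s_0)\le L$.

An adversary can make other states appear controllable by helping the agent. We therefore define $\overline{\mathcal S}_L^\to$ in the same way, but allow history-dependent policies and require expected time at most $L$ only against *some* adversary. Without disturbances, both sets are the usual incrementally $L$-controllable set.

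**Markov Games.** There are $S$ nonterminal states and a terminal state $g$. An episode starts at a state $s_1^k$ chosen by the adversary, lasts at most $H$ steps, and visits no state twice. A game with $H$ layers of $S'$ states has this form with $S=HS'$. Costs lie in $[0,1]$, are observed, and are drawn jointly with the next state given $(s_t,a_t,b_t)$.

Moves are simultaneous: the adversary chooses $b_t$ without seeing $a_t$. The Nash value $V^*\in[0,H]^S$, with $V^*(g)=0$, and a Nash policy $\mu$ satisfy
$$\mathbb E_{a\sim\mu(\cdot\mid s)}\,\mathbb E\big[c+V^*(s')\mid s,a,b\big]\le V^*(s)\qquad\text{for all }s,b.\tag{1}$$
The regret is the total cost minus $\sum_kV^*(s_1^k)$.

### 2.1 Review of Prior Results

We use Ville's inequality: a nonnegative supermartingale starting at $M_0$ ever reaches $x$ with probability at most $M_0/x$.

We also use the standard bound for exponential weights. Let $w_k(\theta)\propto\exp(-\eta\sum_{j<k}\ell_j(\theta))$ on a finite set $\Theta$, with $\eta\ell_k\ge-1$. Then for every $\theta$,
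$$\sum_k\langle w_k,\ell_k\rangle\le\sum_k\ell_k(\theta)+\frac{\ln|\Theta|}{\eta}+\eta\sum_k\langle w_k,\ell_k^2\rangle.\tag{2}$$

For games with $H$ layers of at most $S$ states and $K\ge H^3SA$, V-OL has regret $\widetilde O(H^2(SA)^{1/3}K^{2/3})$ with high probability (Tian et al., 2021). We need this only in Corollary 4.2(c).

## 3 Algorithms and Regret Bounds

### 3.1 Running All Policies on One Trajectory

A *program* is a deterministic rule that, given its own trajectory so far, names an action or halts. It never halts before its first step. A *passenger* is a copy of a program, with a location and a private trajectory.

Fix a set $\mathcal K$ of at most $S$ states, outside which all programs name RESET. In the finite setting, $\mathcal K$ is the whole state space.

> **Algorithm 1: SHARE($\Theta$), for a finite set $\Theta$ of programs**
>
> While $\Theta$ is nonempty, run the following *phase*.
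>
> 1. Let $N=|\Theta|$. Create $2SA$ new passengers for each program.
> 2. Put $(A-1)N$ passengers at each state of $\mathcal K$, and $N$ more at the agent's state. Keep the rest in reserve.
> 3. Select $N$ passengers at the agent's state that name the same action. Take this action, move them with the agent, and append the transition to their trajectories.
> 4. Replace each passenger that halts by one from the reserve, placed at the agent's state. If the reserve suffices, return to line 3.
> 5. Otherwise, delete from $\Theta$ every program with a halted passenger, and end the phase.

When an episode ends, the agent and its $N$ riders return to $s_0$, and each rider records one completed *trip*.

Building trajectories for many policies from shared transitions is an established idea in MDPs (Fonteneau et al., 2013; Wang et al., 2020), and the phases follow the halving principle (Littlestone, 1988). The additional idea here is to keep the number of riders fixed, so that the agent's cost is exactly proportional to the passengers' total cost.

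**Lemma 3.1.** *SHARE is well defined and has the following properties.*

*(a) It has at most $1+\log_2|\Theta|$ phases and creates at most $4SA|\Theta|$ passengers.*

*(b) If a phase has so far used $T$ steps and completed $n$ episodes, its passengers have recorded $NT$ steps and $Nn$ trips in total.*

*(c) Each private trajectory is an initial segment of a run of its program against some adversary.*

### 3.2 Algorithms for Multi-Goal SSP

For a target $v$ and $\varepsilon\in(0,1]$, let $\Lambda=6L\iota/\varepsilon$. The procedure ATTAIN$(v,\varepsilon)$ runs SHARE with one program per policy. The program follows its policy and halts once
$$\text{steps}>(v+\varepsilon L)\cdot\text{trips}+\Lambda.$$
The procedure *aborts* if all programs are deleted, which is evidence that $v<V_g^*$. Algorithm 2 searches for the right target. Let $\beta=\lceil14SA(1+S\log_2A)\iota\rceil$.

> **Algorithm 2 (one copy per goal)**
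>
> Set $u=0$ and repeat the following *cycle*. For $i=0,1,2,\dots$, run a new instance of ATTAIN$(u+2^{-i}L,\,2^{-i})$ until it has completed $4^i\beta$ episodes. If it aborts, set $u\leftarrow u+2^{-i}L$ and begin a new cycle from the current state.

**Theorem 3.2.** *Against any adversary, with probability at least $1-\delta$, Algorithm 2 completes all episodes and*
$$R_K\le600L\sqrt{G\beta K}+300LG\beta=\widetilde O\big(LS\sqrt{GAK}+LGS^2A\big).$$

For smaller $K$ we use a variant of delayed Q-learning (Strehl et al., 2006), with the same threshold $\Lambda$.

> **Algorithm 3 (one copy per goal)**
>
> Initialize $Q=Z=0$. Write $U(s)=\min_aQ(s,a)$, with $U(g)=0$. At each step:
>
> 1. Play $a\in\arg\min_aQ(s,a)$ and observe $s'$.
> 2. Add $1+U(s')-Q(s,a)-\varepsilon$ to $Z(s,a)$.
> 3. If $Z(s,a)>\Lambda$, increase $Q(s,a)$ by $\varepsilon$ and reset $Z(s,a)$ to zero.

**Theorem 3.3.** *Let $\varepsilon=\min\{1/4,(GLSA\iota/K)^{1/3}\}$. Against any adversary, with probability at least $1-\delta$, Algorithm 3 completes all episodes and*
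$$R_K=\widetilde O\big(L(GLSA)^{1/3}K^{2/3}+GL^2SA\big).$$

### 3.3 Connection with Autonomous Exploration

SHARE can also discover states. We run every policy restricted on the known set for several short runs, and add any state that some passenger visits in most of its runs.

**Theorem 3.4.** *Suppose that $\overline S=|\overline{\mathcal S}_{24L}^\to|$ is finite. There is an algorithm that does not know $\overline S$ and, with probability at least $1-\delta$, stops after $\widetilde O(L\overline S^4A)$ steps with a set $\mathcal K$ satisfying $\mathcal S_L^\to\subseteq\mathcal K\subseteq\overline{\mathcal S}_{24L}^\to$.*

Following Cai et al. (2022), we then merge the states outside $\mathcal K$ into one state, at which every action is RESET. Theorems 3.2 and 3.3 apply to goals in $\mathcal S_L^\to$, with $S\le\overline S+1$ and with the best policies restricted on $\mathcal K$ as the benchmark.

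### 3.4 An Algorithm for Markov Games

Let $\mathcal V$ be the set of functions with $V(g)=0$ and all values in $\{0,1/K,2/K,\dots,H\}$. Let $\Theta$ be the set of pairs $(V,\pi)$ with $V\in\mathcal V$ and $\pi$ deterministic.

**Lemma 3.5.** *Let $w$ be a distribution on $\Theta$ with full support, and let $p\in(0,1)$. There are a function $U$ with values in $[0,H]$ and $U(g)=0$, and for each $V\in\mathcal V$ a distribution $(r_s(V))_s$ over all states including $g$, such that:*

*(a) $\mathbb E_w[r_s(V)]=p/S$ for $s\ne g$, and $\mathbb E_w[r_g(V)]=1-p$;*

*(b) if $r_s(V)>0$, then $U(s')-U(s)\le V(s')-V(s)$ for every $s'$.*

The function $U$ is a weighted tropical centerpoint (Gaubert & Meunier, 2010). Chen, Li & Yannakakis (2024) use related balanced points to find fixed points of contractions with few queries. We combine $U$ with importance weighting (Auer et al., 2002), sleeping experts (Freund et al., 1997) and an optimism term like that of Zhang (2022).

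> **Algorithm 4**
>
> Let $J=\lceil\sqrt{AHK}/S\rceil+1$ and $\eta=1/(SJH)$. Start with $w$ uniform on $\Theta$. In each episode:
>
> 1. Observe $s_1$. Draw $p$ uniformly from $\{1/J,\dots,(J-1)/J\}$, and compute $U,r$ by Lemma 3.5.
> 2. At state $s$, draw the action from $x(a\mid s)=\frac Sp\,\mathbb E_w\big[r_s(V)\mathbf 1\{\pi(s)=a\}\big]$.
> 3. With $e_t=c_t+U(s_{t+1})-U(s_t)$, set
> $$\ell(V,\pi)=V(s_1)+\frac Sp\sum_t r_{s_t}(V)\left(\frac{\mathbf 1\{\pi(s_t)=a_t\}}{x(a_t\mid s_t)}(e_t+H)-H\right).$$
> 4. Multiply $w$ by $e^{-\eta\ell}$ and normalize.

**Theorem 3.6.** *Against any adversary, the expected regret of Algorithm 4 is $O\big(H^{3/2}S\sqrt{AK}\,\log(AHK)\big)$.*

## 4 A Minimax Lower Bound

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $S\ge64$, $A\ge3$, $L\ge8\log_2S$, $G\le S$ and $c_S=c/\log^{3/2}S$. For every algorithm and every $K$, there are:*

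*(a) a single-goal instance with $\mathbb E R_K\ge c_SL\min\{K,\ S\sqrt{AK},\ (LSA)^{1/3}K^{2/3}\}$;*

*(b) an instance with at most $G$ goals and $\mathbb E R_K\ge c_SL\min\{K,\ S\sqrt{GAK},\ (GSA)^{1/3}K^{2/3}\}$;*

*(c) a Markov game with $H\le\log_2S+2$ and expected regret at least $c_S\min\{K,\ S\sqrt{AK},\ (SA)^{1/3}K^{2/3}\}$.*

*The disturbance for each episode is fixed in advance and may be revealed to the agent. In (a) and (b), any nonnegative regret bound that holds with probability $1-\delta$ is at least the displayed quantity minus $5\delta LK$.*

For SSP, we define the minimax regret as the smallest bound that can be guaranteed with probability $1-\delta$, where $\delta$ is a sufficiently small constant multiple of $1/K$.

**Corollary 4.2.** *Under the conditions of Theorem 4.1:*

*(a) For one goal and $K\ge SA\min\{S,L\}$, the minimax regret is $\widetilde\Theta\big(L\min\{S\sqrt{AK},(LSA)^{1/3}K^{2/3}\}\big)$.*

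*(b) For $G$ goals and $K\ge GS^4A$, it is $\widetilde\Theta(LS\sqrt{GAK})$.*

*(c) For Markov games with $H\ge\log_2S+2$, the minimax expected regret is $\min\{K,S\sqrt{AK},(SA)^{1/3}K^{2/3}\}$, up to logarithms and polynomial factors of $H$.*

Thus an average excess of $\varepsilon L$ steps per episode requires $\widetilde\Theta\big(LSA\varepsilon^{-2}\min\{S,L/\varepsilon\}\big)$ steps for one goal. For $G$ goals and $\varepsilon\le1/S$, it requires $\widetilde\Theta(GLS^2A\varepsilon^{-2})$ steps.

### 4.1 Proof Sketch

The agent crosses a butterfly network and then chooses among about $SA$ arms. In stage $j$ it enters at the $j$th input, and one random arm is slightly better than the others that it can reach.

After each stage, the adversary makes the remaining arms slightly worse. The good arm of a later stage can therefore look ordinary in earlier stages without harming its worst-case value. Earlier good arms must stay good, so the adversary blocks all side entrances to their paths. The butterfly has enough disjoint paths to sustain about $S$ stages. A compensating first transition gives every stage the same optimal value.

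## 5 Conclusion

We determined the statistical cost of reaching a goal under adversarial disturbances, and the dependence on $S,A,K$ of Nash-value regret in Markov games with unobserved opponent actions.

The main remaining question is whether the $\sqrt K$ rates can be attained in polynomial time. We also leave a gap of $L^{1/3}$ for many goals at intermediate $K$, and we have not determined the horizon dependence for simultaneous moves. The discovery cost in Theorem 3.4 is not claimed to be optimal.

## A An Exponential Potential for the Optimal Policy

**Lemma A.1.** *Let $V_g^*\le L$ and $\varepsilon\in(0,1]$. There are a policy $\pi$, a number $\lambda\ge\varepsilon/(6L)$ and a function $Y$ with values in $[0,4L]$ such that $Y(g)=0$, $Y(s_0)\le(1+\varepsilon)V_g^*$, $e^{\lambda Y}\le2$, and*
$$\sum_{s'}P(s'\mid s,\pi(s),b)\,e^{\lambda(1+Y(s')-Y(s))}\le1\qquad\text{for all }s\ne g\text{ and all }b.\tag{3}$$

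*Proof.* Let $\pi'$ attain $V_g^*$. The adversary can play $b$ and then a nearly worst continuation, so for $s\neq g$,
$$1+\sum_{s'}P(s'\mid s,\pi'(s),b)V_g^{\pi'}(s')\le V_g^{\pi'}(s).$$
Put $V=\min\{V_g^{\pi'},1+V_g^*\}\le2L$. Let $\pi$ play RESET where $V_g^{\pi'}>1+V_g^*$, and agree with $\pi'$ elsewhere. The same inequality then holds for $(\pi,V)$.

Set
$$\kappa=\frac{\varepsilon}{3L},\qquad \lambda=\ln\Big(1+\frac{\kappa}{1+2\kappa L}\Big),\qquad Y=\frac{\ln(1+\kappa V)}{\lambda}.$$
Since $\ln(1+y)\ge y/(1+y)$, we have $\lambda\ge\kappa/(1+\varepsilon)\ge\varepsilon/(6L)$. Hence $Y\le(1+\varepsilon)V\le4L$. Also $e^{\lambda Y}=1+\kappa V\le2$.

Finally, $e^\lambda(1+\kappa V(s'))\le1+\kappa(V(s')+1)$. The expectation of the right side is at most $1+\kappa V(s)$, which proves (3). ∎

## B Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* The $N$ extra passengers are always at the agent's location. In $\mathcal K$, this location holds $AN$ passengers, so some $N$ of them agree. Outside $\mathcal K$, it holds $N$ passengers, all naming RESET. Thus line 3 is always possible.

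Line 2 places at most $SAN$ passengers, so the reserve starts with at least $SAN$. When the phase ends, more than $SAN$ passengers have halted. Each program has $2SA$ passengers, so more than half of the programs are deleted. This proves (a).

Every step has exactly $N$ riders, which proves (b).

The riders are chosen before the transition is drawn. Given the whole past and $b_t$, a rider's next state has law $P(\cdot\mid s,a,b_t)$, where $s$ is its location and $a$ is its chosen action. Given only its private past, the law is a mixture of these laws, which a randomized adversary can produce. This proves (c). ∎

**Lemma B.1.** *At any time, a call to ATTAIN$(v,\varepsilon)$ that has completed $n$ episodes has used at most $n(v+\varepsilon L)+L\beta/\varepsilon$ steps. If $v\ge V_g^*$, the call aborts with conditional probability at most $\delta/(3K)$.*

*Proof.* Every passenger satisfies $\text{steps}\le(v+\varepsilon L)\cdot\text{trips}+\Lambda+1$. Sum this over the $2SAN$ passengers of a phase and divide by $N$. By Lemma 3.1(b), the phase uses at most $v+\varepsilon L$ steps per completed episode, plus $2SA(\Lambda+1)$. There are at most $1+S\log_2A$ phases, and $\Lambda+1\le7L\iota/\varepsilon$. This gives the first claim.

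Now let $v\ge V_g^*$, and take $\pi,\lambda,Y$ from Lemma A.1. For a passenger following $\pi$, define
$$M=\exp\Big(\lambda\big[\text{steps}-(v+\varepsilon L)\cdot\text{trips}+Y(\text{location})\big]\Big).$$
Initially $M\le2$. It is unchanged while the passenger waits. By (3), it does not increase in conditional expectation during a ride. Completing a trip and returning to $s_0$ multiplies it by $e^{\lambda(Y(s_0)-v-\varepsilon L)}\le1$. Hence $M$ is a supermartingale.

Halting implies $M\ge e^{\lambda\Lambda}\ge e^\iota$, which has probability at most $2e^{-\iota}$ by Ville's inequality. The call creates at most $2SA(1+S\log_2A)\le2S^2A^2$ passengers for $\pi$, and it can abort only if one of them halts. A union bound finishes the proof. ∎

*Proof of Theorem 3.2.* Call an abort *wrong* if its target is at least $V_g^*$. Every abort at level $i=0$ is wrong. So each correct abort follows a completed call in the same cycle, and at most $3K$ calls are made up to and including the first wrong abort. By Lemma B.1, there is no wrong abort with probability at least $1-\delta$.

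Work on this event, and fix a goal that is requested $K_g\ge1$ times. The gap $y=V_g^*-u$ is nonnegative and nonincreasing.

Consider a cycle that ends at level $i$ and completes $n$ episodes. By Lemma B.1, its length is at most
$$nu+\sum_{j=0}^i\big(2\cdot2^{-j}L\cdot4^j\beta+2^jL\beta\big)\le nu+6L\beta2^i.$$
Its contribution to the regret is therefore at most $6L\beta2^i-ny$.

If the cycle aborts, then $i\ge1$ and $n\ge4^{i-1}\beta$. Its contribution can be positive only if $y<24L2^{-i}$, and the abort lowers $y$ by $L2^{-i}$. At each level, at most 24 aborted cycles thus contribute positively.

The largest level $I$ satisfies $2^I\le\max\{1,2\sqrt{K_g/\beta}\}$. Including the final cycle, the regret for this goal is at most
$$6L\beta\Big(24\sum_{i\le I}2^i+2^I\Big)\le300L\beta+600L\sqrt{\beta K_g}.$$
Every call is finite and every aborted cycle completes an episode, so all episodes are completed. Summing over goals with $\sum_g\sqrt{K_g}\le\sqrt{GK}$ proves the theorem. ∎

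## C Proof of Theorem 3.3

Fix a goal and take $\pi,\lambda,Y$ from Lemma A.1. A *test* is the sequence of visits to a pair $(s,a)$ during which $Q(s,a)$ has one fixed value.

**Optimism.** We show that, with high probability, $Q(s,\pi(s))\le Y(s)$ for all $s$ at all times. This implies $U\le Y$.

A first violation at $s$ can only end the unique test of $(s,\pi(s))$ whose value $q$ satisfies $q\le Y(s)<q+\varepsilon$. Before any violation, each increment in this test is at most $1+Y(s')-Y(s)$. By (3) and Ville's inequality, the sum of these upper bounds exceeds $\Lambda$ with probability at most $e^{-\iota}$. A union bound over at most $S^2$ state–goal pairs gives failure probability at most $\delta$.

**Regret.** On the good event, $U\le4L$. Only minimizing entries of $Q$ are raised, so each pair has at most $4L/\varepsilon+2\le5L/\varepsilon$ tests. The increments of a test sum to at most $\Lambda+1+4L\le2\Lambda$. All increments for this goal therefore sum to at most $60L^2SA\iota/\varepsilon^2$.

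The increment at step $t$ equals $1-\varepsilon+U_t(s_{t+1})-U_t(s_t)$, and $U$ changes by at most $\varepsilon$ per step. Telescoping over the first $T$ steps of the $K_g$ episodes with this goal gives
$$(1-2\varepsilon)T-K_gY(s_0)\le60L^2SA\iota/\varepsilon^2.$$
In particular, these episodes terminate. For $\varepsilon\le1/4$ we have $(1+\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$. Summing over goals,
$$R_K\le6\varepsilon LK+120GL^2SA\iota/\varepsilon^2.$$
Substituting the value of $\varepsilon$ proves the theorem. ∎

## D Proof of Theorem 3.4

**The algorithm.** Start with $\mathcal K=\{s_0\}$ and let $\tau=1+\lceil4L\rceil\le6L$. In a round with $|\mathcal K|=k$, choose an even $n=O(k\log A+\log(L/\delta))$ such that
$$4kA^{k+1}(n\tau+1)e^{-n/8}\le\frac{\delta}{2k^2}.$$
Run SHARE, with $S=k$, on one program for each of the $A^k$ policies restricted on $\mathcal K$. The program performs $n$ runs and then halts. A run consists of RESET followed by $\lceil4L\rceil$ steps of the policy, and its visits are counted after that RESET.

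Add to $\mathcal K$ every state that some halted passenger visited in more than $n/2$ runs. Stop when a round adds nothing.

For the analysis, extend unfinished private trajectories to $n$ runs using an arbitrary disturbance. By Lemma 3.1(c), each run, given the earlier ones, is a run against some adversary.

**No distant state is added.** Suppose that $\mathcal K\subseteq\overline{\mathcal S}_{24L}^\to$. If some adversary makes a run visit $g$ with probability above $1/4$, then repeating that run reaches $g$ in expected time at most $4\tau\le24L$. Thus each run visits any given $g\notin\overline{\mathcal S}_{24L}^\to$ with conditional probability at most $1/4$.

To be added, such a state must first appear at one of a passenger's $n\tau$ steps and then appear in at least $n/2$ later runs. By the Azuma–Hoeffding inequality, this has probability at most $n\tau e^{-n/8}$ per passenger.

**The algorithm does not stop early.** Suppose that $\mathcal S_L^\to\not\subseteq\mathcal K$. Then some $g\notin\mathcal K$ and some $\pi$ restricted on $\mathcal K$ satisfy $V_g^\pi(s_0)\le L$. By Markov's inequality, each run of $\pi$ visits $g$ with conditional probability at least $3/4$.

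A passenger following $\pi$ therefore has at most $n/2$ successful runs with probability at most $e^{-n/8}$. SHARE ends only after one of these passengers halts. Outside these failure events, $g$ is added.

**Probability and cost.** A round creates at most $4kA^{k+1}$ passengers, so it fails with probability at most $\delta/(2k^2)$. The sizes $k$ strictly increase, so the total failure probability is below $\delta$. By Lemma 3.1, a round takes at most $(1+k\log_2A)\cdot2kAn\tau=\widetilde O(Lk^3A)$ steps. There are at most $\overline S$ rounds. ∎

## E Proofs of Lemma 3.5 and Theorem 3.6

*Proof of Lemma 3.5.* Consider couplings $q(V,s)$ between the $V$-marginal of $w$ and the state distribution prescribed in (a). Choose one that minimizes $\sum q(V,s)V(s)$, and put $r_s(V)=q(V,s)/w(V)$.

Linear programming duality gives $U$ and $f$ with $U(s)+f(V)\le V(s)$ everywhere, and with equality wherever $q(V,s)>0$. Subtracting the equality at $s$ from the inequality at $s'$ proves (b).

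Shift $U$ so that $U(g)=0$. Applying (b) at $s=g$ gives $U\le H$. Applying it with $s'=g$ gives $U\ge0$. ∎

*Proof of Theorem 3.6.* All weights are positive, so every $x(a\mid s)$ is positive. No state repeats within an episode, so $\sum_tr_{s_t}(V)\le1$. Also $0\le e_t+H\le3H$. Hence $\ell\ge-SJH$, and (2) applies. We bound its terms for one episode, conditionally on the past and on $s_1$. Let $\chi=\mathbb E[1/p]\le2(1+\ln J)$.

**The agent's cost.** The episode costs $U(s_1)+\sum_te_t$. By Lemma 3.5(a) and the definition of $x$,
$$\langle w,\ell\rangle=\mathbb E_w[V(s_1)]+\sum_te_t.$$
Lemma 3.5(b) at $s=g$ gives $w\{V(s_1)\ge U(s_1)\}\ge1-p$. So, when $p=j/J$, the quantile function of $V(s_1)$ under $w$ is at least $U(s_1)$ on $(j/J,(j+1)/J)$. Integrating and averaging over $j$ gives
$$\mathbb E[U(s_1)]\le\frac J{J-1}\,\mathbb E_w[V(s_1)]\le\mathbb E_w[V(s_1)]+\frac{2H}J.$$
The expected cost is thus at most $\mathbb E\langle w,\ell\rangle+2H/J$.

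**The comparator.** Let $\widehat V$ be $V^*$ rounded down to the grid. Average (2) over $\theta=(\widehat V,\pi)$, where the actions $\pi(s)\sim\mu(\cdot\mid s)$ are independent. This replaces the indicator in $\ell$ by $\mu(a_t\mid s_t)$.

The disturbance $b_t$ is chosen without seeing $a_t$. Given the past and $b_t$, the bracket in the definition of $\ell$ therefore has mean
$$\mathbb E_{a\sim\mu(\cdot\mid s_t)}\,\mathbb E\big[c+U(s')-U(s_t)\mid s_t,a,b_t\big].$$
When $r_{s_t}(\widehat V)>0$, Lemma 3.5(b) and (1) bound this mean by $1/K$. The comparator's expected loss is at most $V^*(s_1)+S\chi/K$.

**The second moment.** Let $y_t$ denote the bracket in $\ell$. By Cauchy–Schwarz,
$$\ell^2\le2H^2+2(S/p)^2\sum_tr_{s_t}(V)\,y_t^2.$$
Since $y_t$ is a difference of two nonnegative terms,
$$\mathbb E_w\big[r_{s_t}(V)\,y_t^2\big]\le\frac pS\Big(H^2+\frac{9H^2}{x(a_t\mid s_t)}\Big).$$
The conditional mean of $1/x(a_t\mid s_t)$ is $A$. It follows that $\mathbb E\langle w,\ell^2\rangle\le22H^3SA\chi$.

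**Conclusion.** By (2), the expected regret is at most
$$\frac{2HK}J+S\chi+S^2JH\ln\big(A(HK+1)\big)+\frac{22H^2AK\chi}J.$$
With our choice of $J$, this is $O\big((H^{3/2}S\sqrt{AK}+HS^2)\log(AHK)\big)$. If $K\ge S^2$, the first term dominates. If $K<S^2$, the regret is at most $HK\le HS\sqrt K$. ∎

## F Analysis of the Lower Bound

### F.1 Construction

**Parameters.** Let $k$ be the largest integer with $(k+1)2^k\le S/2$. Put
$$n=2^k,\qquad D=k+1,\qquad M=n(A-1)/2,\qquad \Gamma=L/2.$$
Then $n=\Theta(S/\log S)$ and $M\ge8$.

For part (a), take $G'=1$ and $\rho=8D/L$. For part (b), take $\rho=1$, and let $G'$ be the largest power of two not exceeding $\min\{G,S/16\}$. In both cases $\rho\le1$ and $D/\rho\le\Gamma/4$. Set
$$\Delta=\min\left\{\frac18,\ \sqrt{\frac{G'Mn}{800kK}},\ \Big(\frac{G'M}{3200\rho K}\Big)^{1/3}\right\}.\tag{4}$$

Let $m$ be the largest power of two not exceeding $\min\{n/(2k),1/(8\rho\Delta)\}$. Then $K\le G'mM/(200\Delta^2)$. For $j=1,\dots,m$, put $\theta_j=1/4+(j-1)\rho\Delta\in[1/4,3/8]$.

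Divide the episodes as evenly as possible into $G'm$ stages $(g,j)$, with $j$ increasing for each goal $g$. Stage $(g,j)$ requests $g$ and uses a disturbance that we also call $(g,j)$. Each stage has $N\le\max\{1,2K/(G'm)\}$ episodes, so
$$\Delta^2N\le M/100.\tag{5}$$

Below we describe the actions other than RESET. Spare actions duplicate existing ones.

**The delivery network.** This part is deterministic and undisturbed. The goals are the leaves of a binary tree of depth $\gamma=\log_2G'$, directed away from its root. A state $h$ leads to the root along a path of length $\gamma+1$. Every goal is thus at distance $z=2\gamma+1$ from $h$.

For each tree node $u$, add a state $\bar u$. If $u$ is not the root, $\bar u$ leads to the sibling of $u$ or to $\overline{\operatorname{parent}(u)}$. The leaves and $\overline{\operatorname{root}}$ have only self-loops. Write $d_g=\bar g$. From $d_g$, every other goal is within distance $z$, while $g$ cannot be reached without RESET.

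**The butterfly.** Its nodes are $(l,u)$, with $0\le l\le k$ and $u\in\{0,1\}^k$. At layer $l<k$, an action sets bit $l+1$ of $u$ and advances one layer. Each node in layer $k$ has $A-1$ actions, called *arms*. The inputs $p_1,\dots,p_m$ are the nodes of layer zero whose first $k-\log_2m$ bits vanish. There is exactly one path from each input to each final node.

The whole construction has at most $1+S/2+5G'\le S$ states. We pad it with unreachable states.

**The good arms.** For each goal $g$, choose good arms successively for $j=1,\dots,m$. Let $C_{g,j}$ be the path from $p_j$ to the $j$th good arm. In stage $(g,j)$, the paths $C_{g,j'}$ with $j'<j$ are *old*. An arm is *open* if its path from $p_j$ meets no old path. The good arm of the stage is drawn uniformly from the open arms.

At least $M$ arms are open. To see this, draw a uniform path from $p_j$. It can meet an old path at layer $l$ only if their inputs agree in the last $k-l$ bits. At most $m2^{l-k}$ old paths qualify, and each is met there with probability $2^{-l}$. The probability of any intersection is at most $km/n\le1/2$.

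**Transitions under disturbance $(g,j)$.** Define $q$ by $1/q=(\Gamma-D/\rho)/2-1$, which is at least one.

1. At $s_0$, the agent stays with probability $1-q$. Otherwise it moves to $p_j$, $d_g$ or $h$, with conditional probabilities $1/2$, $(1-\theta_j)/2$ and $\theta_j/2$.
2. A butterfly edge that enters an old path from a node outside that path is diverted to $d_g$. All other edges work normally.
3. Arms at the final node of an old path lead to $h$.
4. Every other arm leads to $p_j$, $d_g$ or $h$, with probabilities $1-\rho$, $\rho\theta$ and $\rho(1-\theta)$. Here $\theta=\theta_j$ for the good arm, and $\theta=\theta_j+\Delta$ otherwise.

These transitions do not depend on the good arms of later stages.

### F.2 One Policy per Goal Is Good under All Disturbances

Put $W=z+\Gamma-1\le L$ and $v_j=z+D/\rho+\theta_j\Gamma$. Direct calculation gives
$$W=\frac1q+\frac{v_j}2+\frac{1-\theta_j}2(z+\Gamma)+\frac{\theta_j}2z,\tag{6}$$
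$$1+(1-\rho)v_j+\rho(z+\theta\Gamma)=v_j-k+\rho(\theta-\theta_j)\Gamma.\tag{7}$$

**Lemma F.1.** *For every choice of good arms and every goal $g$, we have $V_g^*\le W$.*

*Proof.* Define a policy and a nonnegative function $V$ as follows.

- At $s_0$, take a non-RESET action and set $V=W$.
- On $C_{g,j}$, follow the path and take its good arm. Set $V=v_j-l$ at layer $l$. This is well defined because these paths are disjoint.
- At delivery states from which $g$ is reachable without RESET, follow a shortest path and let $V$ be its length.
- Everywhere else, play RESET and set $V=1+W=z+\Gamma$.

We verify $1+\mathbb E V(s')\le V(s)$ for all $s\ne g$, under every disturbance $(g',j')$. This is immediate for the last two classes of states. At $s_0$ it follows from (6), since $V(p_{j'})=v_{j'}$ and $V(d_{g'})\le z+\Gamma$.

An edge of $C_{g,j}$ either works normally or is diverted to $d_{g'}$. By disjointness, a diversion requires $g'\ne g$. In that case $1+V(d_{g'})\le1+z\le v_j-k$, which suffices.

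For the good arm of $(g,j)$ there are three cases.

- If $g'\ne g$, then $\rho=1$ and the successor has value at most $z$. The same bound holds if $g'=g$ and $j'>j$.
- If $(g',j')=(g,j)$, then (7) gives equality.
- If $g'=g$ and $j'<j$, then (7) gives $v_{j'}-k+\rho\Delta\Gamma=v_{j'+1}-k\le v_j-k$.

Summing the verified inequality along a trajectory bounds the expected hitting time by $V(s_0)=W$, against every adversary. ∎

### F.3 Every Stage Is a New Search

We may assume that the expected number of steps is finite on every instance, since otherwise the expected regret is infinite. Fix a stage $(g,j)$ with $N$ episodes. Condition on the earlier good arms and on the history before the stage. The current good arm is then uniform among the open arms.

**Excess cost.** Let $F$ equal $v_j-l$ on all of layer $l$, and let it agree with the function $V$ of Lemma F.1 outside the butterfly. Call $1+\mathbb EF(s')-F(s)$ the *excess* of a step. The expected length of the stage minus $NW$ is the expected sum of the excesses.

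The agent cannot enter an old path. By (6) and (7), every available action has nonnegative excess. Moreover:

- A bad arm has excess $\rho\Delta\Gamma$, and it leaves the butterfly with probability $\rho$.
- A diversion or a RESET within the butterfly has excess at least $1+W-v_j\ge\Gamma/4\ge\Delta\Gamma$.

An *attempt* begins with each departure from $s_0$. The stage contains at least $N$ attempts, and each enters the butterfly with probability $1/2$. Let $X_i$ count those among the first $N$ attempts that leave the butterfly through arm $i$. If $i$ is the good arm, the expected total excess is at least
$$\Delta\Gamma\,\big(N/2-\mathbb E_iX_i\big).\tag{8}$$

**Change of measure.** We now use the standard bandit argument (Auer et al., 2002). Let $\mathbb P_0$ be the law of the first $N$ attempts when all open arms are bad. Then $\sum_i\mathbb E_0X_i\le N/2$.

Each pull of arm $i$ contributes $\rho\,\mathrm{kl}(\theta_j+\Delta,\theta_j)$ to the divergence, and the expected number of such pulls is $\mathbb E_0X_i/\rho$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$,
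$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\tfrac{16}3\Delta^2\,\mathbb E_0X_i.$$
By Pinsker's inequality, Jensen's inequality and (5), the average of $\mathbb E_iX_i$ over the open arms is at most
$$\frac N{2M}+N\sqrt{\frac{4\Delta^2N}{3M}}\le\frac N4.$$
By (8) and Lemma F.1, the stage contributes at least $\Delta\Gamma N/4$ to the expected regret.

### F.4 Proofs of Theorem 4.1 and Corollary 4.2

Summing over the stages shows that some choice of good arms has $\mathbb ER_K\ge\Delta LK/8$. Substituting (4) proves (a) and (b). For (b) we also use $G'\ge G/32$.

For (c), take $G'=\rho=q=1$ and replace RESET by a duplicate action. Replace the delivery network by two states $h$ and $d_g$, which end the episode at costs zero and one. All other steps are free. Episodes last at most $k+3\le\log_2S+2$ steps.

The verification in Lemma F.1 now holds with $V(s_0)=1/2$, with $V=\theta_j$ on $C_{g,j}$, and with $V=1$ elsewhere in the butterfly. So the Nash value at $s_0$ is at most $1/2$. In Section F.3, take $F=\theta_j$ on the butterfly. Bad arms have excess $\Delta$, and diversions have excess $1-\theta_j\ge\Delta$. The same argument gives expected regret at least $\Delta K/4$, which proves (c).

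For the last claim, suppose that an algorithm guarantees $R_K\le R$ with probability $1-\delta$. We may assume $0\le R\le LK$. After $2LK$ steps, switch to the following policy: try to leave $s_0$, follow a shortest delivery path when one exists, and otherwise play RESET.

Each attempt of this policy reaches $h$ with probability at least $1/8$, so it needs at most $3L$ expected steps per episode. No switch occurs when $R_K\le R$. The modified algorithm therefore has expected regret at most $R+5\delta LK$, and (a) and (b) apply to it. This completes the proof of Theorem 4.1. ∎

For Corollary 4.2(a), observe that $S\sqrt{AK}\le(LSA)^{1/3}K^{2/3}$ exactly when $K\ge S^4A/L^2$. Under the assumption on $K$, this case has $K\ge S^2A$, and the opposite case has $K\ge LSA$. The additive term in Theorem 3.2 or Theorem 3.3, respectively, is thus dominated.

Part (b) follows from Theorems 3.2 and 4.1(b), since $K\ge GS^4A$ makes $S\sqrt{GAK}$ the smallest term in the lower bound. Part (c) follows from Theorems 3.6 and 4.1(c), the V-OL bound in Section 2.1, and the trivial bound $HK$. ∎
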